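\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How many clusters are worth grouping?\\ Minimax rates for a common shape parameter\\ in extreme value models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shape parameters of generalized Pareto models are grouped across clusters in the hope that $J$ records of length $n$ are as informative as one record of length $nJ$.
We determine when this is true if each cluster keeps its own location, scale and approximation error.
Let the common shape be $\gamma>-1/2$, let the second-order exponent be $\beta$, and let $J$ be at most polynomial in $n$.
For $\gamma\ge0$, the minimax rate is that of one long record, $(nJ)^{-\beta/(2\beta+1)}$, even when almost no cluster has an observation above the optimal threshold.
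For $\gamma<0$, this exponent is attainable if and only if $J\le n^{\beta/|\gamma|+o(1)}$.
Beyond that size, the minimax exponent does not improve over a polynomially long range of $J$.
For smooth tails it then improves again, at a much slower rate that we identify.
The upper bounds are attained by explicit estimators.
The same exponents are attained when regularly shaped groups on a graph are unknown, with no separation condition on the shape parameters.
\end{abstract}

\section{INTRODUCTION}

The assessment of rare events depends on the shape parameter $\gamma$ of the generalized Pareto distribution (GPD), which is hard to estimate from a short record.
A low threshold gives a poor GPD approximation, and a high threshold leaves few observations.
Suppose that the relative error of the approximation at exceedance probability $p$ is $O(p^\beta)$.
Then the best rate from $n$ observations is $n^{-\kappa}$, where
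\[
\kappa=\frac{\beta}{2\beta+1}
\]
(Hall and Welsh 1984; Drees 1998).

Climate data are collected at many sites, or clusters, and the usual remedy is to trade space for time.
The station-year method treats $J$ records of length $n$ as one record of length $nJ$ (Buishand 1991).
Regional frequency analysis shares the shape of the distribution and leaves a scale to each site (Hosking and Wallis 1997).
Dupuis et al.\ (2023) and Chen et al.\ (2025) studied how to form the groups from data.
Yoshida et al.\ (2026) grouped the GPD shape parameters by a graph fused lasso, leaving the scales and thresholds ungrouped.
They argued in their Section 4.3 that grouping also addresses the bias, because a group can afford a higher threshold than a single cluster.
Momoki and Yoshida (2023) made a related observation for mixed effects models.
If this argument can be carried to its end, a group of $J$ clusters attains the \emph{station-year rate} $(nJ)^{-\kappa}$.

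The existing theory does not decide whether it can.
The threshold that gives the station-year rate leaves about $(n^{2\beta}/J)^{1/(2\beta+1)}$ exceedances in each cluster.
This is less than one when $J>n^{2\beta}$, while each cluster still has two incidental parameters in the sense of Neyman and Scott (1948).
The theorems of Yoshida et al.\ (2026) need a diverging number of exceedances in every cluster.
Chen et al.\ (2022) and Daouia et al.\ (2024) allowed a bounded number when $\gamma>0$, but an average of Hill estimators retains a bias of order $n^{-\beta}$.
Chen et al.\ (2021) corrected this bias under a third-order condition.
Einmahl et al.\ (2022) used one threshold for a fixed number of sites with proportional tails, which entails a common endpoint when $\gamma<0$.
Einmahl and He (2023) used one threshold for heterogeneous heavy-tailed data.
The range $J>n^{2\beta}$ is not remote from applications.
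The rainfall data of Yoshida et al.\ (2026) have 996 sites and $n=3520$, and $n^{2\beta}$ is about 59 if $\beta=1/4$.

In this paper, we find the minimax rate.
For $-1/2<\gamma<0$, define two critical group sizes
\[
J_1=n^{\beta/|\gamma|},\qquad J_2=J_1\left(J_1/n^{2\beta}\right)^{1/(2\beta+1)},
\]
which satisfy $n^{2\beta}\ll J_1\ll J_2$.
For $\gamma\ge0$, put $J_1=J_2=\infty$.
The rate is
\begin{equation}\label{rate}
r_n(J,\gamma)=(nJ^*)^{-\kappa},\qquad
J^*=\begin{cases}
J, & J\le J_1,\\
J_1, & J_1<J\le J_2,\\
J_1(J/J_2)^{(2\beta+1)/(2\beta+4+\gamma)}, & J>J_2 .
\end{cases}
\end{equation}
Thus $J^*$ is the effective number of clusters.
The upper and lower bounds agree up to a constant when $J$ is polynomially smaller than $J_1$, and up to a factor $n^{o(1)}$ otherwise.
Only the upper bound in the third regime requires smoothness of the tails.
The loss for $\gamma<0$ occurs even when the clusters are independent.
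It arises because the distance from the optimal threshold to the endpoint becomes smaller than the error with which a cluster can locate its own endpoint.

Several ingredients come from other fields.
Removing incidental parameters to a high order is the idea of Waterman and Lindsay (1996) and Bonhomme et al.\ (2024).
Here that idea fails at $\gamma=0$, where a change of shape cannot be told from a second-order change of scale.
We therefore use a quadratic identity and evaluate it over several thresholds by the combination rule of Smolyak (1963); Robins et al.\ (2008) used a similar truncation for $U$-statistics.
For $J>J_2$ we remove the endpoint by taking differences within a cluster, as in deconvolution with repeated measurements (Delaigle et al.\ 2008).
Unknown groups are handled by intersecting confidence intervals (Lepskii 1990; Goldenshluger and Nemirovski 1997).

Section 2 defines the class of distributions, and Section 3 constructs the estimators.
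Section 4 states the upper and lower bounds.
Section 5 discusses their meaning and their limits.
The lemmas and all proofs are collected in the Appendix.

\section{GENERALIZED PARETO DISTRIBUTION}

Let $H_\gamma(x)=(1+\gamma x)^{-1/\gamma}$ for $1+\gamma x>0$, and let $Q_\gamma(t)=(e^{\gamma t}-1)/\gamma$.
At $\gamma=0$ these are $e^{-x}$ and $t$.
The GPD has survival function $H_\gamma$ on $x\ge0$, and $H_\gamma(Q_\gamma(t))=e^{-t}$.

Fix $\beta>0$, $L>0$, $t_0\ge1$ and an integer $s\ge0$.
We write $F\in\mathcal P_s(\gamma)$ if there are $w\in\mathbb R$ and $\sigma>0$ such that, with $u(t)=w+\sigma Q_\gamma(t)$,
\begin{equation}\label{class}
1-F(u(t))=e^{-t}\{1+R(t)\},\qquad |R^{(k)}(t)|\le Le^{-\beta t}\quad(t\ge t_0,\ 0\le k\le s).
\end{equation}
Such an $F$ is in the maximum domain of attraction with index $\gamma$.
For $s=0$, condition (\ref{class}) only bounds the second-order error of the survival function (see de Haan and Ferreira 2006, Chapter 2), and $F$ need not be continuous.
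No bound is placed on $w$ or $\sigma$.
We will often use the threshold stability relation
\begin{equation}\label{stab}
u(t+r)=u(t)+u'(t)Q_\gamma(r).
\end{equation}

We write $\gamma_\pm=\max(\pm\gamma,0)$.
For $-1/2<\gamma<0$, we also put
\begin{equation}\label{neg}
\alpha=\frac1{|\gamma|}>2,\quad b=\alpha\beta,\quad \Delta=n^{-(1+b)/(\alpha+2b)},\quad
h_*=\Delta\min(1,J_2/J)^{1/(2b+4\alpha-1)} .
\end{equation}
The endpoint of $F$ is then $w+\alpha\sigma$, and $\Delta$ is the rate at which one record determines it (cf.\ Hall 1982).
Direct calculation gives
\begin{equation}\label{ident}
n\Delta^\alpha\le1,\qquad J_2\,n^2\Delta^{2\alpha+2b}=1,\qquad r_n(J,\gamma)=h_*^b\ \ \text{for }J\ge J_1 .
\end{equation}

\section{PROPOSED METHOD}

\subsection{Clustered data}

We observe i.i.d.\ vectors $(X_{i1},\ldots,X_{iJ})$, $i=1,\ldots,n$, where $i$ is the day and $j$ the cluster.
The $j$-th margin $F_j$ satisfies (\ref{class}) with its own $\gamma_j,w_j,\sigma_j,R_j$, and $u_j$ is the corresponding curve.
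The shapes lie in a compact interval $\Gamma\subset(-1/2,\infty)$, and $J\le n^A$.
In Sections 3.2--3.4, all clusters form one group with shape $\gamma$.

Fix $0<\eps<\beta/3$, and put $c=\eps/(4\beta+2)$ and $m=\lceil(A+1)/c\rceil$.
Divide the days into $2m+1$ blocks of $N=\lfloor n/(2m+1)\rfloor$ days.
The optimal levels for one cluster and for $J$ clusters are
\[
t_1=\frac{\log n}{2\beta+1},\qquad t_J=\frac{\log (nJ)}{2\beta+1}.
\]
Let $\hat q_j(t)$ be the empirical $(1-e^{-t})$-quantile of cluster $j$ in the first block.
The cluster-wise estimators, of the type of Pickands (1975), are
\[
\tilde\gamma_j=\log\frac{\hat q_j(t_1+2)-\hat q_j(t_1+1)}{\hat q_j(t_1+1)-\hat q_j(t_1)},\qquad
\tilde\sigma_j=\frac{\hat q_j(t_1+1)-\hat q_j(t_1)}{Q_{\tilde\gamma_j}(1)} .
\]
Every estimate of a shape is projected onto $\Gamma$.
If a formula is undefined, a fixed point of $\Gamma$ is returned.

\subsection{High-threshold estimator}

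Given a trial shape $g$, extrapolate the cluster-wise fit by $\tilde u_j(t)=\hat q_j(t_1)+\tilde\sigma_jQ_g(t-t_1)$.
From an unused block, compute
\[
\hat W_j(t)=\frac{e^t}{N}\sum_i I\{X_{ij}>\tilde u_j(t)\}.
\]
Define $z(t)=Q_{-g}(t-t_J)$ and $\Lambda(t)=\int_{t_J}^tz(v)\,dv$.
Lemma \ref{expansion} shows that errors in location and scale add a power series in $z$ to the mean of $\hat W_j$, whereas an error in shape adds $(\gamma-g)\Lambda$.
We construct a statistic $T_j$ that isolates $\gamma-g$.
Let $g_0>0$ be a small constant.

\medskip\noindent
\textit{The case $|g|\ge g_0$.}
Let $\phi$ be the function of least $L^2$-norm on $[t_J,t_J+1]$ such that $\int\phi\Lambda=1$ and $\int\phi z^k=0$ for $0\le k<m$.
Set $T_j=\int\phi\,\hat W_j$.

\medskip\noindent
\textit{The case $|g|<g_0$.}
At $g=0$ no such $\phi$ exists, because $\Lambda=z^2/2$.
However, the first three coefficients $a=(a_0,a_1,a_2)$ of the power series satisfy $B(a,a)=0$, where
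\[
B(a,a')=2a_0a_2'-(1+g)a_1a_1' .
\]
For a level $\tau$ and $l=0,1,2$, let $\phi_{\tau,l}$ have least $L^2$-norm on $[\tau,\tau+1]$ subject to $\int\phi_{\tau,l}z^k=I(k=l)$ for $0\le k<m$.

Estimating both arguments of $B$ at level $t_J$ would require two exceedances in one cluster, and these may be too rare.
We therefore pair high levels with lower ones.
If $t_J\le\log n$, let $K=0$ and $\tau_0=t_J$.
Otherwise let $K=\lceil4(A+1)\rceil$, and let $\frac34\log n=\tau_0<\cdots<\tau_K=t_J$ be equally spaced.
Put $\hat\ell_k=(\int\phi_{\tau_k,l}\hat W_j)_{l=0,1,2}$, and let $\hat\ell_k'$ be the same vector computed from a second unused block.
With $\lambda_g=2\int\phi_{t_J,2}\Lambda$, set
\begin{equation}\label{smolyak}
T_j=\frac1{\lambda_g}\left\{\sum_{k=0}^KB(\hat\ell_k,\hat\ell'_{K-k})-\sum_{k=0}^{K-1}B(\hat\ell_k,\hat\ell'_{K-1-k})\right\}.
\end{equation}

Starting from $g=\tilde\gamma_1$, replace $g$ by $g+J^{-1}\sum_jT_j$.
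Do this $m$ times, with two new blocks each time.
The final value is the high-threshold estimator.

\subsection{Close-pair estimator}

This estimator is intended for $\gamma<0$ and very large $J$.
Let $\tilde\alpha$, $\tilde\Delta$ and $h$ be the values of $\alpha$, $\Delta$ and $h_*$ at $\tilde\gamma_1$, and put $\Delta'=\tilde\Delta\log^2n$.
The standardized distance to the estimated endpoint is
\[
Y_{ij}=\frac{\hat q_j(t_1)+\tilde\alpha\tilde\sigma_j-X_{ij}}{\tilde\alpha\tilde\sigma_je^{-\tilde\gamma_1t_1}} .
\]
Throughout the paper, $\chi$ is a fixed smooth nonincreasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
Let $\psi$ be the Legendre polynomial of degree $p$ on $[0,1]$, extended by zero, and define
\[
\mathcal K_h(y,y')=\chi(y/\Delta')\,\chi(y'/\Delta')\int\psi(v)\,\psi\Big(v+\frac{y-y'}h\Big)dv .
\]
Let $U_j(h)=N^{-2}\sum_{i,i'}\mathcal K_h(Y_{ij},Y_{i'j})$, where $i$ runs over the second block and $i'$ over the third.
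This is a signed count of nearly tied observations close to the endpoint, and its mean is nearly proportional to $h^{2\alpha}$.
The close-pair estimator is
\[
-\log4\Big/\log\frac{\sum_jU_j(2h)}{\sum_jU_j(h)} .
\]

\subsection{Tuning parameter selection}

If $J>n^\eps J_2(\tilde\gamma_1)$, let $\hat\gamma$ be the close-pair estimator.
Otherwise let $\hat\gamma$ be the high-threshold estimator computed from the first
\[
J'=\min\left\{J,\ \lfloor n^{(\beta-2\eps)/(\tilde\gamma_1)_-}\rfloor\right\}
\]
clusters, with $J'$ in place of $J$.
Here $J'=J$ if $\tilde\gamma_1\ge0$.
The constant $g_0$ is taken small enough and the integer $p\ge s$ large enough, as required in Lemmas \ref{expansion}--\ref{pairs}.
Both depend only on $(\beta,s,\Gamma,A,\eps)$.

\subsection{Grouping on a graph}

Now let the $\gamma_j$ be arbitrary, and let $G$ be a user-specified graph on the clusters.
Fix $\xi>0$, and choose $\eps$ so that $\{1+(A+1)/\beta\}\eps<\xi$.
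Divide the days into $\lceil\log^2n\rceil$ equal periods.
For each ball $\mathcal B$ in the graph distance, compute $\hat\gamma$ from the clusters in $\mathcal B$ in every period, with $A+1$ in place of $A$.
Let $\bar\gamma_{\mathcal B}$ be the median over the periods.

For cluster $j$, take the balls $\mathcal B$ with center $j$ and radius $0,1,2,\ldots$, and form the intervals
\begin{equation}\label{intervals}
\bar\gamma_{\mathcal B}\pm n^\xi r_n(|\mathcal B|,\tilde\gamma_j).
\end{equation}
Intersect them in this order for as long as the intersection is nonempty.
The estimator $\hat\gamma_j$ is the midpoint of the last nonempty intersection.

\section{ASYMPTOTIC THEORY}

\subsection{General conditions}

Let $\varrho_{jk}$ be the maximal correlation of $X_{1j}$ and $X_{1k}$, that is, the supremum of the correlations between square integrable functions of the two variables.
We use the following conditions.

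\begin{enumerate}
\item[(C1)] For every $j$, $\gamma_j\in\Gamma$ and $F_j\in\mathcal P_s(\gamma_j)$.
\item[(C2)] $1\le J\le n^A$ for a constant $A>0$.
\item[(C3)] $\max_j\sum_k\varrho_{jk}\le D$ for a constant $D\ge1$.
\item[(C4)] If $J>J_2(\gamma_j)$, then $s>1+(1+\beta)/|\gamma_j|$.
\end{enumerate}

The constant $A$ may be arbitrarily large.
Condition (C3) holds if each cluster is pairwise independent of all but $D-1$ others, however strong its tail dependence with those neighbors.
It also holds for a Gaussian copula with summable correlations, such as the one in the simulation of Yoshida et al.\ (2026).
Condition (C4) is void in the first two regimes of (\ref{rate}).
The letter $C$ denotes constants that depend only on $(\beta,L,t_0,s,\Gamma,A,D)$ and the tuning constants.
The same applies to the meaning of ``large $n$''.

\subsection{Oracle estimator}

We first suppose that the group is known.

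\begin{theorem}\label{upper}
Suppose {\rm(C1)--(C3)} and $\gamma_1=\cdots=\gamma_J=\gamma$.
For large $n$, the following hold with probability at least $3/4$.
\begin{enumerate}
\item[(a)] If $J^{\gamma_-}\le n^{\beta-3\eps}$, then $|\hat\gamma-\gamma|\le C(nJ)^{-\kappa}$.
\item[(b)] If $J\le n^{\eps/2}J_2$ or {\rm(C4)} holds, then $|\hat\gamma-\gamma|\le n^{(1+A/\beta)\eps}\,r_n(J,\gamma)$.
\end{enumerate}
\end{theorem}

Part (a) has no logarithmic factor, needs no smoothness, and is uniform as $\gamma$ passes through zero.
Its condition always holds for $\gamma\ge0$.
For every $\gamma>-1/2$ and small $\eps$, it reaches beyond $J=n^{2\beta}$, and so gives errors polynomially smaller than $n^{-\beta}$.
The probability $3/4$ can be raised by taking medians, as in Section 3.5.

\subsection{Minimax rate}

Fix $\gamma_0$ in the interior of $\Gamma$, and a sequence $J=J(n)$ satisfying (C2).
Consider all laws that satisfy (C1) and (C3) with a common shape $\gamma$ such that $|\gamma-\gamma_0|\le1/\log n$.
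Let $\mathcal R_n$ be the infimum of the numbers $r$ for which some estimator has error at most $r$, with probability at least $3/4$, under each of these laws.
In the next theorem, $J_1$ and $J_2$ are evaluated at $\gamma_0$, and constants may depend on $\gamma_0$.

\begin{theorem}\label{minimax}
For every $s\ge0$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\mathcal R_n\ge C^{-1}(nJ)^{-\kappa}$ and $\mathcal R_n\ge n^{-o(1)}r_n(J,\gamma_0)$.
\item[(b)] If $\gamma_0\ge0$, or if $J\le n^{-\xi}J_1$ for some $\xi>0$, then $\mathcal R_n\asymp(nJ)^{-\kappa}$.
\item[(c)] If $J\le J_2$, or if $s>1+(1+\beta)/|\gamma_0|$, then $\mathcal R_n=n^{o(1)}r_n(J,\gamma_0)$.
\end{enumerate}
In particular, if $J=n^{a+o(1)}$, then $\mathcal R_n=n^{o(1)}(nJ)^{-\kappa}$ if and only if $a(\gamma_0)_-\le\beta$.
\end{theorem}

The first inequality in (a) is the classical one-sample bound, adapted to our class.
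It holds even for identically distributed clusters.
In case (b), therefore, leaving the locations and scales ungrouped costs nothing in the rate.
The second inequality is specific to grouped data.
It is proved with independent clusters whose distributions coincide below the quantile of order $1-Cn^{-1/(2\beta+1)}$.
Hence exact homogeneity of the bodies of the distributions does not remove the loss.

For example, a beta distribution with second parameter $4$ satisfies (\ref{class}) with $\gamma=-1/4$, $\beta=1/4$ and any $s$, for suitable $L$ and $t_0$.
For these values of $\gamma$ and $\beta$, formula (\ref{rate}) reads as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Group size & $J\le n$ & $n<J\le n^{4/3}$ & $J>n^{4/3}$\\
\hline
Rate & $(nJ)^{-1/6}$ & $n^{-1/3}$ & $n^{-1/3}(J/n^{4/3})^{-1/17}$\\
\hline
\end{tabular}
\end{center}
The level of one exceedance per cluster is passed much earlier, at $J=n^{1/2}$, and the rate does not change there.

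\subsection{Graph-based estimator}

Let $\mathcal B_j$ be the largest ball with center $j$ on which the shape is constant.
A true group $\mathcal A$ is the set of all clusters with a given shape.

\begin{theorem}\label{graph}
Suppose {\rm(C1)--(C4)}.
With probability tending to one, uniformly over the laws and the graphs,
\[
|\hat\gamma_j-\gamma_j|\le3n^\xi r_n(|\mathcal B_j|,\gamma_j)\qquad\text{for all }j .
\]
On the same event, every true group $\mathcal A$ with shape $\gamma$ such that
\begin{equation}\label{regular}
\#\{j\in\mathcal A:|\mathcal B_j|\le x|\mathcal A|\}\le C'\sqrt x\,|\mathcal A|\qquad(0<x\le1)
\end{equation}
satisfies $|\mathcal A|^{-1}\sum_{j\in\mathcal A}|\hat\gamma_j-\gamma|\le CC'n^\xi r_n(|\mathcal A|,\gamma)$.
\end{theorem}

Condition (\ref{regular}) holds with an absolute constant $C'$ for intervals of a path and for squares of a planar grid.
Since $\xi$ is arbitrary, Theorem \ref{minimax} shows that knowing such a group in advance would not improve the exponent.
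No gap between the shapes of different groups is assumed.

\section{DISCUSSION}

The argument that grouping permits higher thresholds is correct far beyond the range in which a GPD can be fitted to each cluster at those thresholds.
For $\gamma\ge0$, it is correct for groups of every polynomial size.
For $\gamma<0$, it stops at $n^{\beta/|\gamma|}$ clusters.
Single large observations then carry little further information, because their distance from the endpoint is unknown.
The remaining information lies in near ties within a cluster, and about $J_2$ clusters are needed before these become useful.

The results have the following limits.
The exponent $\beta$ is treated as known.
We have not determined the factor $n^{o(1)}$ near and beyond $J_1$.
If $J>J_2$ and (C4) fails, we only know that the rate lies between $r_n(J,\gamma)$ and $(nJ_1)^{-\kappa}$, up to that factor.
Condition (C3) excludes dependence of fixed strength across the whole group.
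The estimators are designed to attain the rates, their constants are not optimized, and we make no claim about their performance in small samples.
Finally, the bounds concern the shape, whereas a return level also involves the location and scale of its own cluster.

\section*{APPENDIX}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

We use two published facts.
First, the maximal correlation between $(X_{ij})_{i\in S}$ and $(X_{ik})_{i\in S}$ equals $\varrho_{jk}$ for every nonempty set $S$ of days (Witsenhausen 1975).
Hence, if each $T_j$ is a function of the data of cluster $j$, condition (C3) gives
\begin{equation}\label{var}
\Var\Big(J^{-1}\sum_jT_j\Big)\le DJ^{-1}\max_j\Var(T_j).
\end{equation}
We apply this conditionally on the blocks already used.
Second, we use Le Cam's method (Tsybakov 2009, Chapter 2).
If two mixtures of laws, with shapes $\gamma$ and $\gamma'$ respectively, are at total variation distance less than $1/2$, then $\mathcal R_n\ge|\gamma-\gamma'|/2$.

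Put $\eta_n=n^{-\kappa}\log n$.

\begin{lemma}\label{pilot}
Under {\rm(C1)} and {\rm(C2)}, there is a constant $C_0$ such that, with probability tending to one uniformly, for all $j$,
\[
|\tilde\gamma_j-\gamma_j|+\frac{|\hat q_j(t_1)-u_j(t_1)|}{u_j'(t_1)}+\left|\frac{\tilde\sigma_j}{u_j'(t_1)}-1\right|\le C_0\eta_n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pilot}]
Let $t\in\{t_1,t_1+1,t_1+2\}$.
The number of observations above $u_j(t\pm\eta_n)$ is binomial with mean $Ne^{-t}\{1\mp\eta_n+o(\eta_n)\}$, and $Ne^{-t}\eta_n^2\asymp\log^2n$.
By Chernoff's inequality, $u_j(t-\eta_n)\le\hat q_j(t)\le u_j(t+\eta_n)$, except with probability $2\exp(-C^{-1}\log^2n)$.
Take a union bound over $j$ and $t$.
Then (\ref{stab}) gives
\[
\hat q_j(t_1+k)=u_j(t_1)+u_j'(t_1)\{Q_{\gamma_j}(k)+O(\eta_n)\},\qquad k=0,1,2,
\]
and the three bounds follow.
\end{proof}

For the upper bounds, we condition on the first block and work on the event of Lemma \ref{pilot}.
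The quantities $\min(J,J_1)$, $\min(J,J_2)$ and $J^*$ all equal $J$ when $\gamma\ge-\beta/A$.
Their logarithms are therefore Lipschitz in $\gamma\in\Gamma$, with constant $C\log n$.
So replacing $\gamma$ by a cluster-wise estimate changes them by a factor $1+o(1)$.

\begin{lemma}\label{expansion}
Suppose $J^{\gamma_-}\le n^{\beta-\eps}$ and $|g-\gamma|\le C_0\eta_n$.
Put $\delta=(nJ)^{-\kappa}=e^{-\beta t_J}$ and $W=E\hat W_j$.
There is a polynomial $P=\sum_{k<m}a_kz^k$ whose coefficients $a=(a_0,a_1,a_2)$ satisfy $a=(1,0,0)+O(n^{-c})$ and $B(a,a)=0$, such that
\begin{equation}\label{top}
W(t)=P(t)+(\gamma-g)\{\Lambda(t)+O(n^{-c})\}+O(\delta),\qquad t_J\le t\le t_J+1 .
\end{equation}
If also $|g|<g_0$ and $g_0$ is small enough, then
\begin{equation}\label{low}
|W(t)-P(t)|\le n^{Cg_0}(|\gamma-g|+e^{-\beta t}),\qquad \tfrac34\log n\le t\le t_J+1 .
\end{equation}
In both cases $W(t)=1+o(1)$.
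Here and below, the constant in an exponent $Cg_0$ does not depend on $g_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{expansion}]
Put $\mu=\{\tilde u_j(t_J)-u_j(t_J)\}/u_j'(t_J)$, $\nu=\tilde u_j'(t_J)/u_j'(t_J)$ and $d=t_J-t_1=O(\log n)$.
We have $Q_\gamma(d)\le de^{\gamma_+d}$ and $|Q_g(d)-Q_\gamma(d)|\le C\eta_nd^2e^{\gamma_+d}$.
Also $u_j'(t_J)=u_j'(t_1)e^{\gamma d}$.
Lemma \ref{pilot} therefore gives
\[
|\mu|+|\nu-1|+|\gamma-g|\le C\eta_n(\log n)^2e^{\gamma_-d}
=C(\log n)^3\left(J^{\gamma_-}/n^\beta\right)^{1/(2\beta+1)}\le n^{-c}.
\]

Write $r=t-t_J$ and $x=\mu+\nu Q_g(r)$.
By (\ref{stab}), $\tilde u_j(t)=u_j(t_J)+u_j'(t_J)x$.
Whenever $e^rH_\gamma(x)=1+o(1)$, condition (\ref{class}) thus yields
\begin{equation}\label{W}
W(t)=e^rH_\gamma(x)+O(e^{-\beta t}).
\end{equation}
With $v=1-\nu/(1+g\mu)=O(n^{-c})$, we have $1+gx=(1+g\mu)e^{gr}(1-gvz)$.
Hence
\begin{equation}\label{factor}
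e^rH_g(x)=H_g(\mu)H_g(-vz)=H_g(\mu)\Big\{1+vz+\frac{1+g}2v^2z^2+\cdots\Big\},
\end{equation}
which also holds at $g=0$.
Let $P$ consist of the terms of degree less than $m$.
Its coefficients have the stated properties.
If $|vz|\le n^{-c/2}$, the remainder is $O(n^{-cm/2})=O(\delta)$, since $\delta\ge n^{-(A+1)/2}$.

To pass from $H_g$ to $H_\gamma$, use
\begin{equation}\label{deriv}
\frac{\partial}{\partial\gamma'}\log H_{\gamma'}(x)=\int_0^x\frac{y\,dy}{(1+\gamma'y)^2}
\end{equation}
for $\gamma'$ between $g$ and $\gamma$.
At $\gamma'=g$ and $x=Q_g(r)$, this integral equals $\Lambda(t)$.
For $0\le r\le1$ it is therefore $\Lambda(t)+O(n^{-c})$.
Together with (\ref{W}) and (\ref{factor}), this proves (\ref{top}).

Now let $|g|<g_0$ and $|r|\le(A+1)\log n$.
Then $e^{|gr|}$, $|x|$ and $|z|$ are at most $n^{Cg_0}$.
For small $g_0$, it follows that $|vz|\le n^{-c/2}$ and $1+\gamma'x=e^{gr}+O(n^{Cg_0-c})\ge e^{gr}/2$.
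So (\ref{deriv}) is at most $n^{Cg_0}$ in absolute value, and (\ref{low}) follows in the same way.
\end{proof}

\begin{lemma}\label{step}
Under the assumptions of Lemma \ref{expansion}, and for small enough $g_0$,
\[
ET_j=(\gamma-g)\{1+O(n^{-c/2})\}+O(\delta),\qquad \Var(T_j)\le CJ\delta^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step}]
Let $\phi$ be supported on one of the intervals $[\tau,\tau+1]$ used by the estimator.
Then $\int\phi\hat W_j$ is an average of $N$ independent terms, each bounded by $Ce^\tau\|\phi\|_\infty I\{X_{ij}>\tilde u_j(\tau)\}$.
Since $W(\tau)\le2$,
\begin{equation}\label{varphi}
\Var\Big(\int\phi\hat W_j\Big)\le C\|\phi\|_\infty^2e^\tau/n .
\end{equation}
Note that $e^{t_J}/n=J\delta^2$.

Suppose $|g|\ge g_0$.
The powers $z^k$ span the exponentials $e^{-kgr}$, whereas $\Lambda=(r-z)/g$.
So $1,z,\ldots,z^{m-1},\Lambda$ are linearly independent on $0\le r\le1$.
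Their Gram matrix is continuous in $g$, and $\|\phi\|_\infty\le C$ by compactness.
The claim follows from (\ref{top}) and (\ref{varphi}).

Suppose $|g|<g_0$.
The same compactness argument gives $\|\phi_{t_J,l}\|_\infty\le C$.
Also $\lambda_g\to1$ as $g\to0$, so we may assume $\lambda_g\ge1/2$.
Let $\ell_k=E\hat\ell_k$.
For $y\in\mathbb R^3$, we have $B(a+y,a+y)=2y_2+O(n^{-c}|y|+|y|^2)$.
Thus (\ref{top}) gives
\begin{equation}\label{Btop}
B(\ell_K,\ell_K)=\lambda_g(\gamma-g)\{1+O(n^{-c})\}+O(\delta).
\end{equation}
Put $V_k=E|\hat\ell_k-\ell_k|^2$, so that $V_K\le Ce^{t_J}/n$.
When the $\ell_k$ are bounded, independence of the two blocks gives
\begin{equation}\label{varB}
\Var B(\hat\ell_k,\hat\ell'_{k'})\le C(V_k+V_{k'}+V_kV_{k'}).
\end{equation}
If $K=0$, then $V_K\le C$, and the claim follows.

Let $K>0$.
The spacing of the levels is between $(\log n)/(4K)$ and $(\log n)/4$.
On $[\tau,\tau+1]$, the powers of $\bar z(t)=Q_{-g}(t-\tau)$ of degree less than $m$ have a uniformly bounded dual basis.
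Since $\bar z=e^{-g(t_J-\tau)}\{z-z(\tau)\}$, a change of basis gives $\|\phi_{\tau_k,l}\|_\infty\le n^{Cg_0}$.
By (\ref{low}), the vectors $e_k=\ell_k-\ell_K$ satisfy
\[
|e_k|\le n^{Cg_0}(|\gamma-g|+e^{-\beta\tau_k})=o(1).
\]
Substitute $\ell_k=\ell_K+e_k$ in the expectation of (\ref{smolyak}).
The terms linear in the $e_k$ cancel, because $e_K=0$.
Inside the braces there remain $B(\ell_K,\ell_K)$ and terms $\pm B(e_k,e_{k'})$ with $k+k'\in\{K-1,K\}$.
For these pairs,
\[
t_J+\tfrac12\log n\le\tau_k+\tau_{k'}\le t_J+\tfrac34\log n .
\]
The first inequality and $e^{-\beta\tau_k}\le n^{-c}$ give
\[
|e_k||e_{k'}|\le n^{Cg_0}(n^{-c}|\gamma-g|+n^{-\beta/2}\delta).
\]
With (\ref{Btop}) and small $g_0$, this proves the formula for the mean.
The second inequality and (\ref{varphi}) give $V_kV_{k'}\le n^{Cg_0-1/4}e^{t_J}/n$.
Moreover, $V_k\le n^{Cg_0-1/(4K)}e^{t_J}/n$ for $k<K$.
For small $g_0$, the variance bound now follows from (\ref{varB}).
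\end{proof}

\begin{lemma}\label{pairs}
Suppose $J>n^{\eps/2}J_2$ and $s>\alpha+b+1$, and let $p$ be large enough.
With conditional probability at least $7/8$, the error of the close-pair estimator is at most $(\log n)^Cr_n(J,\gamma)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pairs}]
Here $2<\alpha\le A/\beta$.
Thus $h\sim h_*$, $\tilde\Delta\sim\Delta$, and $h/\Delta$ is at most a fixed negative power of $n$.
By Lemma \ref{pilot},
\[
Y_{ij}=\mu_j+\nu_j\frac{w_j+\alpha\sigma_j-X_{ij}}{\alpha\sigma_j},\qquad \nu_j=1+o(1),\quad|\mu_j|\le C\Delta\log n\le\Delta'/2 .
\]
By (\ref{class}), $Y_{ij}-\mu_j$ is positive, and on $(0,3\Delta')$ it has density $\nu_j^{-\alpha}\{\alpha y^{\alpha-1}+e(y)\}$, where $|e^{(k)}(y)|\le Cy^{\alpha+b-1-k}$ for $k\le s-1$.

Define $S(v)=E[\psi\{(Y_{ij}-\mu_j)/h-v\}\chi(Y_{ij}/\Delta')]$.
Then $S(v)=0$ for $v<-1$, and $EU_j(h)=\int S^2$.
Split $\chi\cdot(\alpha y^{\alpha-1}+e)$ into $\alpha y^{\alpha-1}$, $(\chi-1)\alpha y^{\alpha-1}$ and $\chi e$, where $\chi$ is evaluated at $(\mu_j+y)/\Delta'$.
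Correspondingly,
\[
S=\nu_j^{-\alpha}h^\alpha(\omega+E_1+E_2),\qquad \omega(v)=\alpha\int_0^1\psi(r)(v+r)_+^{\alpha-1}dr .
\]
The function $\psi$ is orthogonal to polynomials of degree less than $p$, and the $k$-th derivative of the cutoff is $O(y^{-k})$.
Taylor's formula for $v\ge1$, and a direct bound for $|v|\le1$, therefore give
\[
|\omega(v)|+|E_1(v)|\le C(2+v)^{\alpha-1-p},\qquad |E_2(v)|\le Ch^b(2+v)^{\alpha+b-s}.
\]
In addition, $E_1(v)=0$ for $v+1\le\Delta'/(2h)$.
Hence $\|E_2\|_2\le Ch^b$, and $\|E_1\|_2\le C(h/\Delta')^{p-\alpha}\le Ch^b$ for large $p$.
Since $\psi(1)\ne0$, the function $\omega$ is nonzero just to the right of $-1$.
By continuity in $\alpha$, $\|\omega\|_2$ is bounded away from zero.
We obtain
\begin{equation}\label{energy}
EU_j(h)=\nu_j^{-2\alpha}\|\omega\|_2^2\,h^{2\alpha}\{1+O(h^b)\}.
\end{equation}

The kernel $\mathcal K_h$ is bounded, and it vanishes unless $|y-y'|\le h$ and $y,y'\le2\Delta'$.
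So $E\mathcal K_h^2\le Ch\Delta'^{\,2\alpha-1}$.
Since $\|S\|_\infty\le Ch^\alpha$, we also have $|E\mathcal K_h(y,Y_{ij})|\le Ch^\alpha I(y\le2\Delta')$.
The Hoeffding decomposition gives
\[
\Var U_j(h)\le C\frac{h^{2\alpha}\Delta'^{\,\alpha}}n+C\frac{h\Delta'^{\,2\alpha-1}}{n^2}\le C\frac{h\Delta'^{\,2\alpha-1}}{n^2},
\]
where we used $h\le\Delta'$ and $nh^\alpha\le1$.
By (\ref{var}), (\ref{neg}) and (\ref{ident}), the variance of $\sum_jU_j(h)$ divided by its squared mean is at most
\[
\frac{C\Delta'^{\,2\alpha-1}}{Jn^2h^{4\alpha-1}}\le(\log n)^Ch^{2b}.
\]
The same statements hold for $2h$, with the same $\nu_j$.
By (\ref{energy}) and Chebyshev's inequality, the ratio of the two sums is $4^\alpha\{1+O((\log n)^Ch^b)\}$ with probability at least $7/8$.
Finally, $h^b\sim r_n(J,\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Consider first the high-threshold estimator with $J^{\gamma_-}\le n^{\beta-\eps}$.
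Suppose that the current value satisfies $|g-\gamma|\le C_0\eta_n$.
By Lemma \ref{step}, (\ref{var}) and Chebyshev's inequality, the next value $g'$ satisfies
\[
|g'-\gamma|\le Cn^{-c/2}|g-\gamma|+C\delta
\]
with conditional probability at least $1-1/(8m)$.
As $\delta=o(\eta_n)$, this again gives $|g'-\gamma|\le C_0\eta_n$.
After $m$ steps, the error is at most $Cn^{-cm/2}+C\delta\le C\delta$, with probability at least $7/8$.

The number $J'$ always satisfies $(J')^{\gamma_-}\le n^{\beta-\eps}$.
So the error is at most $C(nJ')^{-\kappa}$ whenever the high-threshold estimator is selected.
In case (a) it is selected and $J'=J$, which proves (a).
In general, when it is selected,
\[
J'\ge\tfrac13\min(J,J_1)^{1-2\eps/\beta}\ge\tfrac13n^{-2A\eps/\beta}\min(J,J_1),\qquad J^*\le2n^\eps\min(J,J_1).
\]
This gives the bound in (b), because $\kappa<1/2$.
If the close-pair estimator is selected, then $J>n^{\eps/2}J_2$, and Lemma \ref{pairs} applies under (C4).
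\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
On $|\gamma-\gamma_0|\le1/\log n$, the quantities $J^{\gamma_-}$, $\min(J,J_2)$ and $r_n(J,\gamma)$ vary by bounded factors.
Since $\eps$ is arbitrary, Theorem \ref{upper} gives the upper bounds in (b) and (c).
The last assertion follows from (a), (c) and (\ref{rate}).
It remains to prove (a).
We write $\gamma=\gamma_0$ and take the clusters to be independent.

\medskip\noindent
\textit{Step 1: the station-year bound.}
Let $\delta=c_1(nJ)^{-\kappa}$, with $c_1>0$ small.
If $\gamma\ne0$, put $\varphi(t)=t+\delta(t-t_J)$ and $\gamma'=\gamma(1+\delta)$.
If $\gamma=0$, put $\varphi(t)=t_J+Q_\delta(t-t_J)$ and $\gamma'=\delta$.
In both cases, $u=Q_\gamma\circ\varphi$ has the form $w+\sigma Q_{\gamma'}$.
Let $F$ be the GPD with shape $\gamma$.
Let $F^\dagger$ agree with $F$ below $u(t_J)$, and satisfy
\[
1-F^\dagger(u(t))=\exp[-t-\chi(t-t_J)\{\varphi(t)-t\}],\qquad t\ge t_0 .
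\]
Its remainder $R$ vanishes for $t\ge t_J+2$.
For smaller $t$ and $k\le s$, we have $|R^{(k)}(t)|\le C\delta(1+|t-t_J|)^2\le Cc_1e^{-\beta t}$.
So $F^\dagger\in\mathcal P_s(\gamma')$ for small $c_1$.

In the coordinate $t$, the hazard rates $\lambda$ of $F$ and $\lambda^\dagger$ of $F^\dagger$ agree for $t\le t_J$.
For $r=t-t_J>0$, we have $\lambda\ge1$ and $|\lambda^\dagger-\lambda|\le C\delta(1+r)e^{\delta r}$.
The Kullback--Leibler divergence of $F^\dagger$ from $F$ is
\[
\int\{1-F^\dagger(u(t))\}\Big(\lambda^\dagger\log\frac{\lambda^\dagger}\lambda-\lambda^\dagger+\lambda\Big)dt
\le C\int_{t_J}^\infty e^{-t}(\lambda^\dagger-\lambda)^2dt\le C\delta^2e^{-t_J}=\frac{Cc_1^2}{nJ}.
\]
Pinsker's inequality and Le Cam's method give the first bound in (a).
They also give the second when $J\le J_1$.

\medskip\noindent
\textit{Step 2: two families with uncertain endpoints.}
Now let $\gamma<0$ and $J>J_1$.
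Fix any $\eps>0$ and an integer $m>(A+2)/\eps$.
With a large constant $M$ and a small constant $c_1$, put
\[
y_*=Mn^{-1/(\alpha+2b)},\quad h=n^{-2\eps}h_*,\quad h_1=n^\eps h,\quad \Delta_1=n^{-\eps}\Delta,\quad \delta=c_1h^b .
\]
Then $h\ll h_1\le\Delta_1\ll\Delta\ll y_*$, and
\begin{equation}\label{scales}
\Delta=(y_*/M)^{1+b},\qquad n\Delta^2y_*^{\alpha-2}=M^{\alpha-2}.
\end{equation}
Let $\Xi(v)=(v_+^{\alpha+\delta}-v_+^\alpha)\chi(2v)+\Xi_1(v)$.
Here $\Xi_1$ is a linear combination of $m$ fixed smooth functions supported in $[1/2,1]$, chosen so that $\int v^k\Xi(v)dv=0$ for $k<m$.
Its coefficients are $O(\delta)$.
For $0\le\theta\le\Delta$, define two distribution functions of $-X$ on $(-\infty,1]$:
\[
F_{0,\theta}(x)=\{x-\theta\chi(x/y_*)\}_+^\alpha,\qquad
F_{1,\theta}(x)=F_{0,\theta}(x)+h^\alpha\Xi\{(x-\theta)/h\}.
\]
Their densities satisfy $f_{1,\theta}(x)=f_{0,\theta}(x)+d(x-\theta)$.
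The function $d$ is supported in $[0,h]$, is orthogonal to polynomials of degree at most $m$, and satisfies $|d|\le C\delta h^{\alpha-1}$.
For $0\le y\le h/2$, we have $F_{1,\theta}(\theta+y)=h^{-\delta}y^{\alpha+\delta}$.
These facts show that $f_{1,\theta}\ge0$.

We check (\ref{class}).
For $F_{0,\theta}$, take $u(t)=-\theta-y$ with $y^\alpha=e^{-t}$.
Then $d/dt$ is a constant multiple of $y\,d/dy$, and
\[
R_0=\left[1+\frac\theta y\Big\{1-\chi\Big(\frac{\theta+y}{y_*}\Big)\Big\}\right]^\alpha-1 .
\]
This vanishes for $y\le y_*/2$.
Elsewhere, it and its first $s$ derivatives in $t$ are bounded by $C\Delta/y\le CM^{-1-b}y^b$, with $C$ independent of $M$.
Note that $y^b=e^{-\beta t}$.

For $F_{1,\theta}$, take $u(t)=-\theta-y$ with $h^{-\delta}y^{\alpha+\delta}=e^{-t}$.
The remainder vanishes for $y\le h/2$.
For $y>h/2$ it is
\[
R_1=(h/y)^\delta\{1+R_0+(h/y)^\alpha\Xi(y/h)\}-1 .
\]
This function and its first $s$ derivatives are bounded by
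\[
C\delta\{1+|\log(y/h)|\}+CM^{-1-b}y^b\le C(c_1+M^{-1-b})y^b,
\]
and here $y^b\le2e^{-\beta t}$.
For suitable $M$ and $c_1$, which we now fix, the two laws of $X$ thus belong to $\mathcal P_s(\gamma)$ and $\mathcal P_s(\gamma')$, where $\gamma'=-1/(\alpha+\delta)$.

Draw $\theta$ independently for each cluster from the density $\pi(\theta)\propto\{\theta(\Delta-\theta)\}_+^{m+1}$.
Then $\int|\pi^{(k)}|\le C\Delta^{-k}$ for $k\le m$.
The record of one cluster has density
\[
p_l(x)=\int\pi(\theta)\prod_{i=1}^nf_{l,\theta}(x_i)\,d\theta,\qquad l=0,1 .
\]
We will show that
\begin{equation}\label{hell}
\int(\sqrt{p_1}-\sqrt{p_0})^2=o(1/J).
\end{equation}
Let $x_{(1)}<x_{(2)}$ be the two smallest coordinates.
The two integrands defining $p_0$ and $p_1$ differ only when
\begin{equation}\label{window}
x_{(1)}-h\le\theta\le x_{(1)} .
\end{equation}
Put $\Omega_1=\{x_{(1)}\le5\Delta_1\}$ and $\Omega_2=\{x_{(2)}-x_{(1)}>h_1\}$, and let $\Omega_3$ be the complement of their union.
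On $\Omega_1$ we must have $\theta\le5\Delta_1$, so
\begin{equation}\label{om1}
\int_{\Omega_1}|p_1-p_0|\le Cn^{-\eps m}.
\end{equation}

\medskip\noindent
\textit{Step 3: an isolated extreme observation.}
On the part of $\Omega_2$ where $x_1$ is smallest, put $\mathcal L(\theta)=\prod_{i\ge2}f_{0,\theta}(x_i)$.
The $m$-fold primitive $d_m$ of $d$ is supported in $[0,h]$, and $\|d_m\|_1\le h^m$.
Integration by parts gives
\begin{equation}\label{parts}
p_1-p_0=\int d(x_1-\theta)(\pi\mathcal L)(\theta)\,d\theta=\int d_m(x_1-\theta)(\pi\mathcal L)^{(m)}(\theta)\,d\theta .
\end{equation}
We claim that, for $k\le m$,
\begin{equation}\label{Lk}
\int_{(\theta+h_1,1]^{n-1}}|\mathcal L^{(k)}(\theta)|\,dx_2\cdots dx_n\le Ch_1^{-k}.
\end{equation}
For $1\le l\le m$, let $\zeta_l(x)=h_1^l\,\partial_\theta^l\log f_{0,\theta}(x)\,I(x>\theta+h_1)$.
Differentiation gives
\[
|\zeta_l(x)|\le C\{h_1/(x-\theta)\}^l\,I(\theta+h_1<x\le2y_*).
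\]
In particular, $\zeta_l$ is bounded.
Take expectations under $f_{0,\theta}$.
Since $\alpha>2$, (\ref{scales}) gives $nE\zeta_l^2\le Cnh_1^2y_*^{\alpha-2}\le C$.
The same bound holds for $nE|\zeta_l|$ when $l\ge2$.
For $l=1$,
\[
nE\zeta_1=nh_1\int_{\theta+h_1}^1\partial_\theta f_{0,\theta}(x)\,dx=\alpha nh_1^\alpha\le\alpha .
\]
By Rosenthal's inequality, the sums $\sum_{i\ge2}\zeta_l(x_i)$ have bounded moments of every fixed order.
On the domain in (\ref{Lk}), $h_1^k\mathcal L^{(k)}/\mathcal L$ is a fixed polynomial in these sums.
This proves (\ref{Lk}).

Now integrate the absolute value of (\ref{parts}), apply Leibniz's rule, and sum over the $n$ choices of the smallest coordinate.
We obtain
\begin{equation}\label{om2}
\int_{\Omega_2}|p_1-p_0|\le Cnh^m\sum_{k=0}^m\Delta^{k-m}h_1^{-k}\le Cn^{1-\eps m}.
\end{equation}

\medskip\noindent
\textit{Step 4: a close pair.}
A close pair at the endpoint can also be explained as a chance tie at a distance from the endpoint.
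To use this, let $x\in\Omega_3$ with $p_1(x)\ne p_0(x)$, and put $U=[x_{(1)}-2\Delta_1,x_{(1)}-\Delta_1]$.
By (\ref{window}), $U\subset[3\Delta_1,\Delta)$.
The Cauchy--Schwarz inequality gives
\[
\frac1{p_0}\le\frac1{\Delta_1^2}\int_U\frac{d\vartheta}{\pi(\vartheta)f_{0,\vartheta}^{\otimes n}},\qquad
(p_1-p_0)^2\le h\int_{x_{(1)}-h}^{x_{(1)}}\pi(\theta)^2(f_{1,\theta}^{\otimes n}-f_{0,\theta}^{\otimes n})^2d\theta .
\]
For the values in these integrals, $\Delta_1/2\le\theta-\vartheta\le2\Delta_1$ and $\pi(\theta)\le2^{m+1}\pi(\vartheta)$.
Moreover, $x$ belongs to the set $\mathcal N_\theta$ of points with at least two coordinates in $[\theta,\theta+2h_1]$.
Hence
\begin{equation}\label{reduce}
\int_{\Omega_3}\frac{(p_1-p_0)^2}{p_0}\le\frac{Ch}{\Delta_1}\sup_{\theta,\vartheta}\int_{\mathcal N_\theta}\frac{(f_{1,\theta}^{\otimes n}-f_{0,\theta}^{\otimes n})^2}{f_{0,\vartheta}^{\otimes n}},
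\end{equation}
where the supremum is over $\theta,\vartheta\in[0,\Delta]$ with $\Delta_1/2\le\theta-\vartheta\le2\Delta_1$.

For $\vartheta<x\le1$, we have $f_{0,\vartheta}(x)\ge\alpha(x-\vartheta)^{\alpha-1}$ and
\[
|f_{0,\theta}(x)-f_{0,\vartheta}(x)|\le C\Delta(x-\vartheta)^{\alpha-2}I(x\le2y_*).
\]
By (\ref{scales}), it follows that $\int f_{0,\theta}^2/f_{0,\vartheta}\le1+C/n$.

Let $\|\cdot\|$ be the norm of $L^2([\theta,\theta+2h_1],dx/f_{0,\vartheta})$, or of its tensor powers.
With $\rho=Ch_1^{2\alpha-1}/\Delta_1^{\alpha-1}$, we have $\|f_{l,\theta}\|^2\le\rho$ and $\|f_{1,\theta}-f_{0,\theta}\|^2\le\delta^2\rho$.
Telescoping gives $\|f_{1,\theta}^{\otimes k}-f_{0,\theta}^{\otimes k}\|^2\le k^2\delta^2\rho^k$.
Outside $[\theta,\theta+2h_1]$ the two densities agree, and $n\rho\le Cn\Delta^\alpha\le C$.
Decompose $\mathcal N_\theta$ according to which coordinates fall in this interval.
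The integral on the right of (\ref{reduce}) is then at most
\[
\sum_{k=2}^n\binom nk k^2\delta^2\rho^k(1+C/n)^{n-k}\le C\delta^2(n\rho)^2 .
\]
Using (\ref{ident}) and the definition of $h$, we conclude that
\begin{equation}\label{om3}
\int_{\Omega_3}\frac{(p_1-p_0)^2}{p_0}\le Cn^{(6\alpha-3)\eps}\,\frac{n^2h^{2b+4\alpha-1}}{\Delta^{2\alpha-1}}
=\frac{Cn^{(6\alpha-3)\eps}}{J_2}\Big(\frac h\Delta\Big)^{2b+4\alpha-1}\le\frac{Cn^{-2\alpha\eps}}J .
\end{equation}

The bounds (\ref{om1}), (\ref{om2}) and (\ref{om3}) prove (\ref{hell}).
The squared Hellinger distance is subadditive over the $J$ independent clusters, so the total variation distance between the two mixtures tends to zero.
Therefore
\[
\mathcal R_n\ge|\gamma-\gamma'|/2\ge C^{-1}\delta\ge C^{-1}n^{-2b\eps}r_n(J,\gamma).
\]
Since $\eps$ is arbitrary, (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{graph}]
A period has $n'\asymp n/\log^2n$ days, and $J\le(n')^{A+1}$.
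Replacing $n$ by $n'$ changes $r_n(|\mathcal B|,\gamma)$ and $\min(|\mathcal B|,J_2)$ by at most a fixed power of $\log n$.
Let $\mathcal B$ be a ball with constant shape $\gamma$.
Either (C4) gives the required smoothness, or $|\mathcal B|\le J_2$.
In both cases, Theorem \ref{upper}(b) applies in each period.

The periods are independent.
By Hoeffding's inequality, $|\bar\gamma_{\mathcal B}-\gamma|\le\frac12n^\xi r_n(|\mathcal B|,\gamma)$, except with probability $\exp(-\frac18\log^2n)$.
There are at most $J^2$ balls.
Together with Lemma \ref{pilot}, this shows that, with probability tending to one, the interval (\ref{intervals}) contains $\gamma_j$ for all $j$ and all balls $\mathcal B\subset\mathcal B_j$ with center $j$.
The intersection is then still nonempty when $\mathcal B_j$ has been included.
So $\hat\gamma_j$ and $\gamma_j$ both lie in the interval of $\mathcal B_j$, which proves the first bound.

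By (\ref{rate}), $r_n(k,\gamma)\le(|\mathcal A|/k)^\kappa r_n(|\mathcal A|,\gamma)$ for $k\le|\mathcal A|$.
Under (\ref{regular}), the average of $(|\mathcal A|/|\mathcal B_j|)^\kappa$ over $\mathcal A$ is at most $1+C'\int_1^\infty v^{-1/(2\kappa)}dv$.
This integral is finite because $\kappa<1/2$, and the second bound follows.
\end{proof}

\section*{REFERENCES}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Buishand, T. A. (1991). Extreme rainfall estimation by combining data from several sites. \textit{Hydrological Sciences Journal} 36, 345--365.

Chen, L., Li, D. and Zhou, C. (2021). Adapting the Hill estimator to distributed inference: dealing with the bias. arXiv:2112.10329.

Chen, L., Li, D. and Zhou, C. (2022). Distributed inference for the extreme value index. \textit{Biometrika} 109, 257--264.

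Chen, L., Oesting, M. and Zhou, C. (2025). Clustering tails in high dimension. arXiv:2506.19414.

Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. \textit{Bernoulli} 30, 1287--1312. Preprint version: arXiv:2111.03173.

de Haan, L. and Ferreira, A. (2006). \textit{Extreme Value Theory: An Introduction}. Springer.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. \textit{Annals of Statistics} 36, 665--685.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \textit{Annals of Statistics} 26, 434--448.

Dupuis, D. J., Engelke, S. and Trapin, L. (2023). Modeling panels of extremes. \textit{Annals of Applied Statistics} 17, 498--517.

Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. \textit{Annals of Statistics} 50, 30--52.

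Einmahl, J. H. J. and He, Y. (2023). Extreme value inference for heterogeneous power law data. \textit{Annals of Statistics} 51, 1331--1356.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \textit{Mathematical Methods of Statistics} 6, 135--170.

Hall, P. (1982). On estimating the endpoint of a distribution. \textit{Annals of Statistics} 10, 556--568.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Annals of Statistics} 12, 1079--1084.

Hosking, J. R. M. and Wallis, J. R. (1997). \textit{Regional Frequency Analysis}. Cambridge University Press.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \textit{Theory of Probability and Its Applications} 35, 454--466.

Momoki, K. and Yoshida, T. (2023). Mixed effects models for extreme value index regression. arXiv:2305.05106.

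Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \textit{Econometrica} 16, 1--32.

Pickands, J. (1975). Statistical inference using extreme order statistics. \textit{Annals of Statistics} 3, 119--131.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \textit{IMS Collections} 2, 335--421.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \textit{Soviet Mathematics Doklady} 4, 240--243.

Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \textit{Biometrika} 83, 1--13.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \textit{SIAM Journal on Applied Mathematics} 28, 100--113.

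Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

\endgroup
\end{document}
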